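# Online Boosting for All Multi-label Ranking Measures at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-label rankings are judged by many different measures, and the known optimal online boosting algorithms must be told which one will be used. We show that this is unnecessary. We design an online booster whose single sequence of predictions attains the exact minimax average loss for every monotone ranking measure, with no additional weak learners. For a family containing the usual measures, its regret grows as $\sqrt T$. For the family of all measures on $k$ labels, average regret $\epsilon$ takes $\exp(\Theta(\epsilon^{-2}\log^2k))$ examples in the worst case, for $\epsilon$ between a small negative power of $k$ and a small constant. The lower bound applies to every booster, even if the measure is fixed in advance and merely hidden. With $1+\eta$ times as many learners, the $k$ in the exponent becomes $\min\{k,1/\eta\}$, which is again tight.

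## 1. INTRODUCTION

In *multi-label ranking* (MLR), a learner orders $k$ labels and hopes to place the relevant ones first. Rank loss, average precision, NDCG, coverage and precision at a cutoff are all used to grade such an order. They can disagree about which of two orders is better.

*Online boosting* builds an accurate sequential predictor from weak ones. Its theory was developed for binary labels by Chen et al. (2012) and Beygelzimer et al. (2015), and for multi-class labels by Jung et al. (2017). Jung and Tewari (2018) brought it to MLR. Their OnlineBMR algorithm turns a given loss into the potentials of boost-by-majority (Freund, 1995; Schapire, 2001), and its guarantee concerns that loss only. They single out the absence of a canonical loss as a major issue. Later work reduced the sample complexity of adaptive boosters (Foster et al., 2018) and allowed partial feedback (Raman et al., 2019), still for one loss at a time.

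Guarantees for several losses appear in other forms. Raman et al. (2023) show that large families of ranking losses have the same learnable classes, without comparing optimal loss values. Bressan et al. (2025) determine which multi-objective weak guarantees can be boosted. Noarov and Roth (2026) obtain two kinds of boosting guarantee from one binary forecaster. Omniprediction (Gopalan et al., 2022; Hu et al., 2026) competes with a hypothesis class under many losses, and post-processes its forecast separately for each.

We ask whether *one ranking* can be as good, under every measure, as the output of the best booster designed for that measure. It can. Section 3.1 gives the algorithm and shows that its regret against any family of measures is governed by an i.i.d. empirical process, although the weak learners are adversarial. Section 3.2 contains our main result, matching upper and lower bounds for the family of all measures. Table 1 summarizes the bounds.

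**Table 1.** Examples needed for average regret $\epsilon$ when the number of relevant labels is fixed. The cost of the learners' excess loss is omitted. Theorems 7 and 8 give the parameter ranges.

| measures | learners | examples |
|---|---|---|
| any $d$ measures | $N_0$ | $O(\epsilon^{-2}\ln d)$ |
| all additive measures | $N_0$ | $O(\epsilon^{-2}\ln k)$ |
| all measures | $N_0$ | $\exp\Theta(\epsilon^{-2}\ln^2k)$ |
| all measures | $(1+\eta)N_0$ | $\exp\Theta(\epsilon^{-2}\ln^2\min\{k,1/\eta\})$ |

## 2. PRELIMINARIES

We use the model of Jung and Tewari (2018). In round $t$, an adversary who sees the past picks an instance and a relevant set $Y_t\subset[k]$. The size of $Y_t$ lies in a known set $\mathcal M\subseteq[k-1]$, and $K:=|\mathcal M|$. The booster outputs scores $\hat y_t\in\mathbb R^k$ and then observes $Y_t$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

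### 2.1. Weak Learners and Cost Vectors

Each of $N$ weak learners predicts a distribution $h^i_t$ over $[k]$. It then receives a cost vector $\mathbf c^i_t\in[0,1]^k$, whose smallest entry is $0$ and in which no relevant label costs more than an irrelevant one. The booster must choose $\mathbf c_t^i$ without looking at $h_t^i$. This convention is implicit in earlier lower bounds. Without it, a single-label learner could be charged only when it errs.

Fix a known edge $\gamma>0$ with $m\gamma\le1$ for all $m\in\mathcal M$. For $|Y|=m$, the *baseline* $u^Y$ gives probability $a:=(1-m\gamma)/k$ to each irrelevant label and $b:=a+\gamma$ to each relevant one.

**Definition 1 (MeanWLC).** A learner satisfies MeanWLC$(\gamma,S)$ if, for every $T$,
$$\mathbb E\sum_{t=1}^T\mathbf c_t\cdot(h_t-u^{Y_t})\le S .$$

The condition OnlineWLC$(\delta,\gamma,S)$ of Jung and Tewari bounds the same sum by $S$ with probability $1-\delta$. Our upper bounds therefore hold under their condition too, with $S+\delta T$ in place of $S$.

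### 2.2. Ranking Measures and Regret

The *pattern* of a ranking is the list $p_1<\dots<p_m$ of positions held by the relevant labels. We compare patterns coordinatewise.

**Definition 2 (Ranking Measure).** A ranking measure is a function $L$ from patterns to $[0,1]$ that is nondecreasing on the patterns of each size. For a score vector $s$, let $L^Y(s)$ be the loss of sorting by decreasing score, averaged over uniformly random tie-breaking.

Every such loss is *proper*: raising a relevant score cannot increase it, and raising an irrelevant score cannot decrease it.

Let $X^N$ be the count vector of $N$ independent draws from $u^Y$. We call it the *independent vote*, and set
$$V_N^m(L):=\mathbb E\,L^Y(X^N),\qquad |Y|=m .$$
We drop $m$ when it is fixed.

**Lemma 3.** Let $Y$ be a random $m$-set and $s$ a score vector. Suppose that $\mathbb P(Y=A\cup\{l\})\ge\mathbb P(Y=A\cup\{r\})$ whenever $s[l]\ge s[r]$ and $l,r\notin A$. Then $s$ minimizes $\mathbb E\,L^Y(\cdot)$ for every ranking measure $L$.

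*Proof.* Suppose a ranking puts $r$ immediately above $l$, with $s[l]\ge s[r]$. Swapping them matters only if exactly one is relevant. For each $A$, the loss falls on $A\cup\{l\}$ by the same amount that it rises on $A\cup\{r\}$. So the expected loss does not increase, and it is unchanged if $s[l]=s[r]$. Repeated swaps sort any ranking. ∎

Let $Y$ be a uniform $m$-set and let the learners vote independently from $u^Y$. They satisfy MeanWLC$(\gamma,0)$. Given votes with counts $s$, the posterior of $Y$ is proportional to $\prod_{l\in Y}b^{s[l]}\prod_{r\notin Y}a^{s[r]}$, so Lemma 3 applies. Hence no booster has expected loss below $V_N^m(L)$, even if it knows $L$. Since votes can be ignored, $V_N^m(L)$ is also nonincreasing in $N$.

Theorem 4 below attains this value, so $V_N^m(L)$ is the minimax long-run average loss. For a family $\mathcal L$ of measures and a benchmark size $N_0\le N$, we define
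$$\mathrm{Reg}_T:=\sup_{L\in\mathcal L}\sum_{t=1}^T\Big[L^{Y_t}(\hat y_t)-V^{|Y_t|}_{N_0}(L)\Big].$$

## 3. ALGORITHM WITH THEORETICAL REGRET BOUNDS

### 3.1. Arbitrary Families of Measures

The regret is itself a proper function of each round's scores. We can therefore treat a whole block of rounds as one boost-by-majority game. Completing the future at random inside a supremum is the idea behind the minimax forecaster and random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). We combine it with the potentials of OnlineBMR.

**Cost Vectors.** Fix a block length $n$. For each $m$, split the rounds with $|Y_t|=m$ into consecutive blocks of $n$. For outcomes $z_j=(Y_j,s_j)$, define
$$F(z_1,\dots,z_n):=\sup_{L\in\mathcal L}\sum_{j=1}^n\big[L^{Y_j}(s_j)-V^m_{N_0}(L)\big].$$
Let $Z_1,\dots,Z_n$ be i.i.d. copies of $([m],X^N)$, and put
$$R_m(n):=\mathbb E\,F(Z_1,\dots,Z_n),\qquad R(n):=\max\{0,\max_mR_m(n)\}.$$
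Suppose round $t$ is the $j$-th of its block, after outcomes $z_1,\dots,z_{j-1}$. With $X^i$ drawn from $u^{Y_t}$, its potentials are
$$\phi_t^i(s):=\mathbb E\,F\big(z_1,\dots,z_{j-1},(Y_t,s+X^i),Z_{j+1},\dots,Z_n\big).\tag{1}$$
Let $a_*$ be the least value of $a$ over $\mathcal M$. Set
$$w^i:=\min\{1,(a_*(N-i+1))^{-1/2}\},\qquad W:=\sum_{i=1}^Nw^i\le\min\{N,2\sqrt{N/a_*}\}.$$
If $s_t^{i-1}$ counts the first $i-1$ votes, the cost vector is
$$\mathbf c_t^i[l]:=\frac{\phi_t^{N-i}(s_t^{i-1}+e_l)-\min_r\phi_t^{N-i}(s_t^{i-1}+e_r)}{w^i}.\tag{2}$$

**Algorithm Details.** We call the algorithm OmniBMR. In round $t$ it does the following.

1. Draw $l_t^i\sim h_t^i$ independently, and set $s^i_t=e_{l_t^1}+\dots+e_{l_t^i}$.
2. Predict $\hat y_t=s_t^N$ and observe $Y_t$.
3. Send the costs (2) to the learners.
4. Append $(Y_t,\hat y_t)$ to the current block for size $|Y_t|$.

**Theorem 4 (OmniBMR, General Regret Bound).** If all learners satisfy MeanWLC$(\gamma,S)$, then for every $\mathcal L$ and $T$,
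$$\mathbb E\,\mathrm{Reg}_T\le\Big(\frac Tn+K\Big)R(n)+WS+Kn\,\mathbb 1(N_0<N).$$

*Proof.* We first check that the costs are allowed. Suprema and expectations preserve properness, so relevant labels cost no more than irrelevant ones.

The range of $\phi^0_t$ has length at most $1$. Thus the numerator of (2) is at most the largest total variation distance between $e_l+X^{N-i}$ and $e_r+X^{N-i}$. Write $\nu=N-i+1$ and $u=u^{Y_t}$. If $a>0$, the law of $e_l+X^{\nu-1}$ has density $x[l]/(\nu u[l])$ with respect to that of $X^\nu$. The difference of two such densities has second moment $(1/u[l]+1/u[r])/\nu$. The distance is therefore at most $w^i$.

Next, $\phi_t^{N-i+1}(s)=\sum_lu[l]\phi_t^{N-i}(s+e_l)$. Telescoping over $i$ gives
$$\phi^0_t(\hat y_t)-\phi_t^N(0)=\sum_{i=1}^Nw^i\,\mathbf c_t^i\cdot(e_{l_t^i}-u^{Y_t}).\tag{3}$$
By symmetry among the labels, $\phi_t^N(0)=R_m(n)$ in the first round of a block. In later rounds it equals $\phi^0_{t'}(\hat y_{t'})$, where $t'$ is the previous round of that block. So (3) telescopes along the block as well.

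At the end of a complete block, $\phi_t^0(\hat y_t)$ is the regret on that block. For an incomplete block, move the expectation in (1) inside the supremum. This shows that its regret is at most $\phi_t^0(\hat y_t)+n\mathbb 1(N_0<N)$.

There are at most $T/n+K$ blocks, of which at most $K$ are incomplete, and regret is subadditive over blocks. In expectation we may replace $e_{l_t^i}$ by $h_t^i$. The right sides of (3) then sum to at most $WS$. ∎

**Remark.** One may replace the expectation in (1) by a single fresh draw, shared by all $l$, and set $w^i=1$. The costs remain allowed, and they are unbiased up to a common additive constant. Theorem 4 then holds with $W=N$, using $kN$ evaluations of $F$ per round.

Call a measure *additive* if $L(p)=\sum_jf_{m,j}(p_j)$ with nondecreasing $f_{m,j}$. Rank loss, normalized coverage and one-error are additive. So is one minus any of average precision, NDCG, reciprocal rank, and precision or recall at a cutoff.

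**Corollary 5 (OmniBMR, Standard Measures).** Let $N=N_0$, $T\ge K$ and $n=\lceil T/K\rceil$. For any $d$ measures,
$$\mathbb E\,\mathrm{Reg}_T\le2\sqrt{KT\ln d}+WS .$$
For the family of all additive measures, the same bound holds with $d=k^2$.

*Proof.* Hoeffding's maximal inequality gives $R(n)\le\sqrt{(n\ln d)/2}$. For fixed $m$, an additive measure is a constant plus a convex combination of $0$ and the $m(k-m)$ nonconstant measures $\mathbb 1(p_j\ge q)$. ∎

**Matching Lower Bounds.** If the booster has to break its own ties, the reduction is exact for every family.

**Theorem 6.** Let $\mathcal M=\{m\}$ and $N=N_0$, and require strict rankings. Let $P_1,\dots,P_T$ be i.i.d. patterns of the independent vote with random tie-breaking, and put
$$R^*:=\mathbb E\sup_{L\in\mathcal L}\sum_{t=1}^T[L(P_t)-V_N(L)].$$
The minimax expected regret under MeanWLC$(\gamma,S)$ lies in $[R^*,R^*+WS]$.

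*Proof.* For the upper bound, run OmniBMR with $n=T$ and make a fresh random tie-breaking order part of each outcome. Identity (3) holds given the order, and the telescoping along the block holds in expectation.

For the lower bound, use independent uniform sets $Y_t$ and independent learners. Let $\Psi_t$ be the regret of the booster's first $t$ patterns followed by $P_{t+1},\dots,P_T$, averaged over the latter. As a function of the $t$-th pattern, $\Psi_t$ is a constant plus a ranking measure. Lemma 3 gives $\mathbb E\Psi_t\ge\mathbb E\Psi_{t-1}$, and $\Psi_0=R^*$. ∎

### 3.2. All Ranking Measures

From now on $\mathcal L$ contains every ranking measure, and ties are allowed again. Small regret now means that the booster's patterns are, up to a small error, stochastically no worse than those of the independent vote. There can be exponentially many patterns, but far fewer examples suffice.

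**Theorem 7 (OmniBMR, All Measures).** Let $\epsilon\in(0,1/4]$. Then $R(n)\le\epsilon n$ in each of the following cases.

**(a)** $N=N_0$ and $\ln n\ge C\epsilon^{-2}\ln^2(k/\epsilon)$.

**(b)** For some $\eta\in(0,1]$,
$$N_0\ge\frac1\gamma+\frac1{k\gamma^2},\qquad N\ge(1+\eta)N_0+\frac C\eta\ln\frac1\epsilon,\qquad \ln n\ge\frac C{\epsilon^2}\ln^2\frac1{\eta\epsilon}.$$

In either case, $\mathbb E\,\mathrm{Reg}_T\le3\epsilon T$ for all $T\ge(Kn+WS)/\epsilon$.

The last claim follows from Theorem 4. The bounds on $R(n)$ are proved in Appendix A. The exponent arises because sorted votes fluctuate on about $\ln k$ scales. Shifting each scale by $\epsilon/\sqrt{\ln k}$ standard deviations changes their law by only $O(\epsilon)$. Describing one scale to that precision takes $O(\epsilon^{-2}\ln k)$ bits.

**Matching Lower Bounds.** No booster can improve the exponent, even against a measure chosen before the game begins.

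**Theorem 8.** Let $1\le\kappa\le k$ and $\kappa^{-c}\le\epsilon\le c$. There are $m$, $\gamma\ge k^{-2}$ and $N_0\le k^2$ with the following property. Take any booster with $N$ learners, where $N_0\le N\le(1+2/\kappa)N_0$, and any horizon
$$k\le T\le\exp(c\,\epsilon^{-2}\ln^2\kappa).$$
Then there are an oblivious adversary with $|Y_t|=m$, learners satisfying MeanWLC$(\gamma,1)$, and a fixed ranking measure $L$ such that
$$\mathbb E\sum_{t=1}^TL^{Y_t}(\hat y_t)\ge\big(V_{N_0}(L)+\epsilon\big)T .$$

*Proof.* We outline the argument here and give it in full in Appendix B. The adversary samples a long list of outcomes of the independent vote and replays random entries. The booster cannot distinguish this from fresh sampling. A small-ball estimate shows that a fresh outcome is far from the whole list, so a monotone measure can charge extra on the list. Finally, no reordering of the labels avoids that charge. ∎

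**Remark.** For $\kappa\le k<\kappa^2$, Theorem 8 matches the exponent in Theorem 7(a). For $k\ge\kappa^2$, the instance in Appendix B with the largest allowed $N$ satisfies the hypotheses of Theorem 7(b) with $\eta=1/\kappa$, and matches that exponent. In these instances $WS$ is polynomial in $k$, so the learners' warm-up does not explain the bound.

## 4. CONCLUSION

An online booster for MLR need not choose a loss. OmniBMR reaches the minimax value of all ranking measures together. The usual measures cost a $\sqrt T$ regret. All measures cost $k^{\Theta(\log k)}$ examples at fixed accuracy, and any fixed percentage of extra learners removes $k$ from the exponent.

Two questions remain. Like OnlineBMR, our algorithm needs the edge $\gamma$, and we do not know whether the same bounds hold without it. We also make no claim that $F$ can be evaluated efficiently for the family of all measures.

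## References

- Barbour and Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*
- Beygelzimer, Kale and Luo (2015). Optimal and adaptive algorithms for online boosting. *ICML.*
- Birman and Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- Bressan, Brukhim, Cesa-Bianchi, Esposito, Mansour, Moran and Thiessen (2025). Of dice and games: a theory of generalized boosting. *COLT.*
- Cesa-Bianchi and Shamir (2011). Efficient transductive online learning via randomized rounding. arXiv:1106.2429.
- Chen, Lin and Lu (2012). An online boosting algorithm with theoretical justifications. *ICML.*
- Foster, Kale, Luo, Mohri and Sridharan (2018). Logistic regression: the importance of being improper. *COLT.*
- Freund (1995). Boosting a weak learning algorithm by majority. *Inform. Comput.*
- Gopalan, Kalai, Reingold, Sharan and Wieder (2022). Omnipredictors. *ITCS.*
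- Guo, Huang and Zhang (2019). Settling the sample complexity of single-parameter revenue maximization. *STOC.*
- Hu, Tian and Yang (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- Joag-Dev and Proschan (1983). Negative association of random variables with applications. *Ann. Statist.*
- Jung, Goetz and Tewari (2017). Online multiclass boosting. *NIPS.*
- Jung and Tewari (2018). Online boosting algorithms for multi-label ranking. *AISTATS*; arXiv:1710.08079.
- Noarov and Roth (2026). Defensive boosting for online probabilistic forecasting. arXiv:2608.13554.
- Rakhlin, Shamir and Sridharan (2012). Relax and randomize: from value to algorithms. *NIPS.*
- Raman, Subedi and Tewari (2023). On the learnability of multilabel ranking. arXiv:2304.03337.
- Raman, Zhang, Jung and Tewari (2019). Online boosting for multilabel ranking with top-$k$ feedback. arXiv:1910.10937.
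- Rényi (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*
- Schapire (2001). Drifting games. *Machine Learning.*
- Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*

## Appendix A. SPECIFIC BOUNDS FOR OmniBMR

We first round order statistics to a small set, and then transfer the rounding to votes. The first lemma uses adaptive dyadic partitions in the style of Birman and Solomyak (1967).

**Lemma 9.** Let $\xi_1,\dots,\xi_d$ be independent and centered, with $\mathbb E\xi_i^2\le1$ and $\mathbb E\xi_i^4\le9$. Let $\rho\in(0,1]$. There is a function of $\xi$ with at most $e^{C/\rho^2}$ values which, with probability $1-C\rho^2$, determines every partial sum to within $\rho\sqrt d$.

*Proof.* Pad with zeros to a power of two and let $h=\rho\sqrt d/2$. Call a dyadic interval *rough* if some partial sum started at its left end exceeds $h$ in absolute value. Starting from the whole interval, halve rough intervals until each piece is a singleton or is not rough. Record the tree, and the partial sums at the ends of the pieces rounded to multiples of $h$. This determines all partial sums to within $3h/2$.

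By Doob's inequality, an interval of length $t$ is rough with probability at most $9t^2/h^4$. The number of rough intervals of length $t$ is thus a sum of independent indicators, with mean at most $C\rho^{-2}\min\{h^2/t,t/h^2\}$. Summing over dyadic $t$, their total number $B$ has mean $O(\rho^{-2})$ and standard deviation $O(\rho^{-1})$.

The variable $B'=\sum_i(|\xi_i|/h)\mathbb 1(|\xi_i|>h)$ has mean and variance at most $d/h^2=4\rho^{-2}$. By Chebyshev's inequality, $B+B'\le C\rho^{-2}$ with probability $1-C\rho^2$.

On that event the tree has at most $B+1$ leaves. The successive differences of the recorded values, in units of $h$, form an integer vector with $\ell_1$ norm at most $2(B+1)+B'$. There are $e^{O(\rho^{-2})}$ such trees and vectors. Off the event, output a fixed value. ∎

Write $g(x)=\min\{x,1-x\}$, applied coordinatewise to vectors. The next proof pays for rounding with a monotone shift of small divergence. A similar device is used for auctions by Guo et al. (2019).

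**Lemma 10.** Let $q\ge1$, $\epsilon\in(0,1/4]$ and $\Delta\in[0,1)$. There is a coupling of sorted vectors $U,U^\circ,U'\in[0,1]^q$ with these properties.

- Each of $U$ and $U'$ is distributed as the order statistics of $q$ uniform variables.
- $U^\circ$ takes at most $\exp\big(C\epsilon^{-2}\ln^2(\min\{q,1/\Delta\}/\epsilon)\big)$ values.
- With probability at least $1-\epsilon$, we have $U\le U^\circ\le U'+\Delta g(U')$.

By reflection, the same holds with $U\ge U^\circ\ge U'-\Delta g(U')$.

*Proof.* **The case $\Delta=0$.** Let $\ell=\ln(q/\epsilon)$ and $\delta=c_0\epsilon/\sqrt\ell$, with $c_0$ a small constant. By Rényi (1953), we may take $U_r=1-e^{-y_r}$, where
$$y_r=\sum_{i\le r}\sigma_iE_i,\qquad\sigma_i=\frac1{q+1-i},$$
and the $E_i$ are independent standard exponentials.

Split $[q]$ into consecutive intervals of lengths $1,2,\dots,2^{s-1},d,2^{s-1},\dots,2,1$, where $2^s\le d<2^{s+2}$. There are $O(\ell)$ intervals. Neighbors have comparable lengths, and $\sigma_i$ varies by a bounded factor over two neighbors.

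For $i$ in an interval $I$, put $\theta_i=\delta/\sqrt{|I|}$, and define
$$y''_r=\sum_{i\le r}\sigma_i(1+2\theta_i)E_i .$$
The KL divergence of the law of $y''$ from that of $y$ is at most $\sum_i2\theta_i^2=O(\ell\delta^2)$. By Pinsker's inequality, some $y'$ with the law of $y$ equals $y''$ with probability $1-\epsilon/2$. It remains to place a vector with few values between $y$ and $y''$.

Call $I$ *short* if $|I|\le\delta^{-2}$. The short intervals hold $O(\delta^{-2})$ indices. For these, round $E_i$ up to a power of $1+\theta_i$, which adds at most $\theta_iE_i$. Except with probability $O(\delta^2)$, all these $E_i$ lie in $[\delta^4,\delta^{-4}]$. Since $\theta_i\ge\delta^2$, each rounded variable then has $\delta^{-O(1)}$ possible values.

Any other interval $I$ has a predecessor $I^-$ of length at least $\delta^{-2}/8$. Let $\sigma_I=\max_{i\in I}\sigma_i$. Except with probability $O(\delta^2)$, we have $\sum_{i\in I^-}E_i\ge|I^-|/2$, and hence
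$$\sum_{i\in I^-}\sigma_i\theta_iE_i\ge2c_1\delta\sigma_I\sqrt{|I|}\tag{4}$$
for an absolute $c_1\in(0,1]$. Apply Lemma 9 to $\sigma_i(E_i-1)/\sigma_I$, $i\in I$, with $\rho=c_1\delta$. This gives upper estimates of the partial sums of $\sigma_iE_i$ within $I$, with error at most the right side of (4).

Add these estimates along the intervals to obtain $y^\circ$. In bounding $y_r^\circ-y_r$, each term $\sigma_i\theta_iE_i$ with $i\le r$ is charged at most twice. Thus $y\le y^\circ\le y''$, and sorting $y^\circ$ preserves both inequalities.

The failure probabilities total $O(\ell\delta^2)\le\epsilon/2$, and on failure we use a fixed vector. The logarithm of the number of values is
$$O\big(\delta^{-2}\ln(1/\delta)+\ell\delta^{-2}\big)=O(\ell^2/\epsilon^2).$$

**The case $\Delta>0$.** Let $J=\lceil C\Delta^{-2}\ln(1/(\epsilon\Delta))\rceil$. If $q\le8J$, the first case suffices. Otherwise let $\mu_j=j/(q+1)$. Binomial Chernoff bounds show that, with probability $1-\epsilon/3$,
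$$|U_j-\mu_j|\le\Delta g(\mu_j)/4\qquad\text{for all }J<j\le q-J .$$
For these $j$, set $U'_j=U_j$ and $U_j^\circ=\mu_j+\Delta g(\mu_j)/4$. On this event the required inequalities hold for them, and $U_{J+1}\le1/2\le U_{q-J}$.

The ratios $A_j=U_j/U_{J+1}$, $j\le J$, are $J$ uniform order statistics, independent of $U_{J+1},\dots,U_q$. Apply the first case to them with error $\epsilon/3$. Set $U_j^\circ=U^\circ_{J+1}A_j^\circ$ and $U_j'=U_{J+1}A_j'$. Then $U_j\le U_j^\circ\le(1+\Delta)U_j'$, as required.

Treat the ratios $(1-U_{q+1-j})/(1-U_{q-J})$ in the same way, with the inequalities reversed. By independence, $U'$ has the correct law. ∎

Now fix $m$. The *Poisson vote at time $\tau$* uses a $\mathrm{Poi}(\tau)$ number of draws from $u^Y$. Its counts are independent, with means $a\tau$ and $b\tau$. Let $\tilde V_\tau(L)$ be its expected loss.

**Lemma 11.** For $0<\tau<\tau'$ and every measure $L$,
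$$\tilde V_\tau(L)-\tilde V_{\tau'}(L)\le\gamma(\tau'-\tau)\sqrt{m/(b\tau)}.$$

*Proof.* Consider independent Poisson counts with irrelevant mean $a\tau$ and relevant mean $b\tau+\gamma(\tau'-\tau)$. Let $V'$ be the expected loss of sorting them. Adding independent $\mathrm{Poi}(a(\tau'-\tau))$ noise to every count produces the vote at time $\tau'$. Lemma 3, with $Y$ uniform, therefore gives $V'\le\tilde V_{\tau'}$.

The KL divergence of these counts from the vote at time $\tau$ is at most $m\gamma^2(\tau'-\tau)^2/(b\tau)$. Pinsker's inequality bounds $\tilde V_\tau-V'$. ∎

Let $\mathrm{ROC}_\tau(v)$ be the largest power against $\mathrm{Poi}(b\tau)$ of a randomized test whose size under $\mathrm{Poi}(a\tau)$ is at most $v$.

**Lemma 12.** Let $\tau\gamma^2\ge b$, $\eta\in(0,1]$ and $\tau'=(1+\eta)\tau$. With $\Delta=c\eta^2$, for all $v\in[0,1]$,
$$\mathrm{ROC}_{\tau'}\big(v-\Delta g(v)\big)\ge\mathrm{ROC}_\tau(v)+\Delta g\big(\mathrm{ROC}_\tau(v)\big).\tag{5}$$

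*Proof.* Put $\alpha=a\tau$, $\beta=b\tau$ and $\bar\lambda=(\alpha+\beta)/2$. The hypothesis gives $\beta-\alpha\ge\sqrt\beta\ge1$.

We first increase time by a factor $1+\zeta$, where $\zeta\beta\le1$. Observe independent $X\sim\mathrm{Poi}(\lambda)$ and $X'\sim\mathrm{Poi}(\zeta\lambda)$, with $\lambda\in\{\alpha,\beta\}$. Their sum is sufficient, so any test based on the pair lies under $\mathrm{ROC}_{(1+\zeta)\tau}$.

Write $p_j=\mathbb P(X=j)$ and $G_j=\mathbb P(X\ge j)$. For $j\ge1$,
$$g(G_j)\le C\,p_j\min\{j,\beta\}/\sqrt{1+\lambda}.\tag{6}$$
Indeed, if $j>\lambda$, then
$$G_j/p_j\le\sum_{i\ge0}\prod_{s=1}^i\frac\lambda{\lambda+s}\le C\sqrt{1+\lambda},$$
and $\min\{j,\beta\}\ge(1+\lambda)/2$. If $j\le\lambda$, the corresponding ratio bound gives $1-G_j\le C\sqrt\lambda\,p_{j-1}=Cjp_j/\sqrt\lambda$.

Set $D_0=0$, and for $j\ge1$ set
$$D_j=\min\{1,\beta/j\}\Big[\mathbb 1(X=j-1,X'=2)-\tfrac12j\zeta^2\bar\lambda\,\mathbb 1(X=j,X'=0)\Big].$$
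Then $\mathbb 1(X\ge j)+D_j$ takes values in $[0,1]$, and
$$\mathbb ED_j=\tfrac12e^{-\zeta\lambda}p_j\min\{j,\beta\}\,\zeta^2(\lambda-\bar\lambda).$$
This is negative under $\alpha$ and positive under $\beta$, or zero. Considering $\alpha\ge\beta/2$ and $\alpha<\beta/2$ separately gives $(\beta-\alpha)\sqrt{1+\lambda}\ge\beta/2$. So (6) implies $|\mathbb ED_j|\ge c\zeta^2\beta\,g(G_j)$.

By the Neyman–Pearson lemma, each point of $\mathrm{ROC}_\tau$ other than $(0,0)$ comes from a test
$$\psi=\theta\mathbb 1(X\ge j)+(1-\theta)\mathbb 1(X\ge j+1).$$
Let $D'=\theta(1-\theta)\mathbb 1(X=j)[\mathbb 1(X'=1)-\zeta\bar\lambda\mathbb 1(X'=0)]$. Then $\psi+D'$ is also a test. Moreover,
$$\mathbb ED'=\theta(1-\theta)p_je^{-\zeta\lambda}\zeta(\lambda-\bar\lambda)$$
has the same sign as before, and absolute value at least $c\zeta^2\beta\,\theta(1-\theta)p_j$.

The function $f(x)=x(1-x)$ lies between $g/2$ and $g$, and
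$$f(\mathbb E\psi)=\theta f(G_j)+(1-\theta)f(G_{j+1})+\theta(1-\theta)p_j^2 .$$
Hence the test $\psi+\frac12(\theta D_j+(1-\theta)D_{j+1}+D')$ proves (5) for this step, with $c\zeta^2\beta$ in place of $\Delta$.

Finally, go from $\tau$ to $\tau'$ in $\nu=\lceil\eta\beta\rceil\le2\beta$ equal steps. Each step is small enough, and gains at least $\Delta_0=c\eta^2\beta/\nu^2$. Since $g$ is 1-Lipschitz, the gains compose to at least $1-(1-\Delta_0)^\nu\ge c\eta^2$. ∎

**Proof of Theorem 7.** Fix $m$. It suffices to show $R_m(n)=O(\epsilon n)$ and then rescale $\epsilon$.

We use one elementary fact. Suppose each outcome is coupled to a surrogate with at most $M+1$ values, whose loss is no smaller under every $L$. Suppose also that the surrogate's expected loss is at most $V_{N_0}(L)+\epsilon'$ for every $L$. Then
$$R_m(n)/n\le\epsilon'+\sqrt{M/n},\tag{7}$$
because the last term bounds the expected total variation distance between the surrogate's law and its empirical law.

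**Rounding a Poisson vote.** Suppose that $\mathbb P(\mathrm{Poi}(\tau')>N)\le\epsilon$ and that $\tau,\tau',\Delta$ satisfy (5). We claim that
$$R_m(n)/n\le\sup_L\big[\tilde V_\tau(L)-V_{N_0}(L)\big]+3\epsilon+\sqrt{M/n},\tag{8}$$
where $\ln M\le C\epsilon^{-2}\ln^2(\min\{k,1/\Delta\}/\epsilon)$.

By Jensen's inequality, replacing tie-averaged losses by the losses of a randomly tie-broken pattern $P$ can only increase $R_m(n)$.

In a Poisson vote, break ties by adding an independent uniform variable on $[0,1]$ to each count. Transform each result by its own survival function. After sorting, this gives independent uniform order statistics $U\in[0,1]^m$ and $Q\in[0,1]^{k-m}$. By the Neyman–Pearson lemma, the pattern at time $\tau$ is almost surely
$$P_\tau(U,Q)_j=j+\#\{i:\mathrm{ROC}_\tau(Q_i)\le U_j\}.$$
This expression is nondecreasing in $U$ and nonincreasing in $Q$.

Strassen's theorem (1965) says that two laws on a finite partial order admit an ordered coupling if they give ordered expectations to all monotone functions. We have $V_N\le V_j$ for every $j\le N$. We can therefore couple $P\le P_{\tau'}(U,Q)$ with probability $1-\epsilon$.

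Apply Lemma 10 to $U$, and independently apply its reflected form to $Q$. With probability $1-3\epsilon$,
$$P\le P_{\tau'}(U,Q)\le P_{\tau'}(U^\circ,Q^\circ)\le P_\tau(U',Q').$$
The last step holds because, by (5), $U_j'<\mathrm{ROC}_\tau(Q_i')$ implies $U^\circ_j<\mathrm{ROC}_{\tau'}(Q_i^\circ)$. Use $P_{\tau'}(U^\circ,Q^\circ)$ as the surrogate on this event, and the worst pattern otherwise. Now (7) gives (8).

**Part (b).** Take $\tau=(1+\eta/8)N_0+C'\eta^{-1}\ln(1/\epsilon)$ and $\tau'=(1+\eta/8)\tau$. Choose $C'$ large, and then $C$ large. Chernoff bounds give
$$\mathbb P(\mathrm{Poi}(\tau)<N_0)\le\epsilon,\qquad\mathbb P(\mathrm{Poi}(\tau')>N)\le\epsilon .$$
The first inequality implies $\tilde V_\tau\le V_{N_0}+\epsilon$. Since $b\le\gamma+1/k$, we have $\tau\gamma^2\ge b$. Lemma 12 supplies $\Delta=c\eta^2$, and (8) completes this part.

**Part (a).** Let $\ell=\ln(k/\epsilon)$. There are three cases.

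*Case 1: $Nb\le\ell/\epsilon^4$.* By Bernstein's inequality, with probability $1-\epsilon$ all counts lie within $O(\ell/\epsilon^2)$ of their means. The tie-averaged loss depends only on the histograms of the relevant and irrelevant counts. On this event there are $(k+1)^{O(\ell/\epsilon^2)}$ pairs of histograms. Apply (7), with one extra value of loss $1$ for the complement.

*Case 2: $N\gamma^2/b\ge C_1\ell$, for a large constant $C_1$.* By Bernstein's inequality, with probability $1-\epsilon$ every count is less than $N\gamma/2$ from its mean. The ranking is then perfect, so $R_m(n)\le\epsilon n$.

*Case 3: neither holds.* Since $mb\le1$,
$$\frac{m\gamma^2}b\le\frac{N\gamma^2/b}{Nb}\le C_1\epsilon^4 .$$
Let $x=2\sqrt{N/\epsilon}$. As $N\ge\epsilon^{-4}$, we have $x\le N/2$. Chebyshev's inequality gives $\mathbb P(\mathrm{Poi}(N-x)>N)\le\epsilon$ and $\tilde V_{N+x}\le V_N+\epsilon$. Lemma 11 gives
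$$\tilde V_{N-x}-\tilde V_{N+x}\le4\sqrt{2m\gamma^2/(b\epsilon)}=O(\epsilon).$$
Apply (8) with $\tau=\tau'=N-x$ and $\Delta=0$. ∎

## Appendix B. COMPLETE PROOF OF THEOREM 8

Set
$$m=\lfloor\kappa^{1/10}\rfloor,\qquad\gamma=\frac1{km},\qquad N_0=2km^2 .$$
Taking the theorem's constant small ensures that $m$ is large and $\epsilon\ge m^{-0.01}$. The means $\alpha=Na$ and $\beta=Nb$ are of order $m^2$. Also, $\beta-\alpha$ is of order $m$, and $\ln(b/a)$ is of order $1/m$.

A *record* consists of a uniform $m$-set $Y$, a sequence of $N$ independent votes from $u^Y$ with counts $X_l$, and perturbed counts $\tilde X_l=X_l+\mathrm{Unif}[0,1]$. Let $G_\lambda$ be the survival function of $\mathrm{Poi}(\lambda)+\mathrm{Unif}[0,1]$. For $1\le j<m$, define $t_j$ by $G_\beta(t_j)=j/m$, and let
$$H_j=\#\{l\in Y:\tilde X_l>t_j\},\qquad q_j=\lfloor(k-m)G_\alpha(t_j)\rfloor .$$
For a pattern $p$, let $x_j(p)$ count the relevant labels in the first $q_j$ positions. We view $H$ and $x(p)$ as vectors indexed by the set $\mathcal J$ of integers in $[m^{0.9},m^{0.95}]$.

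The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984). So the relevant counts are i.i.d. $\mathrm{Poi}(\beta)$ up to distance $mb=O(m^{-9})$. Applying the bound again, $H$ is within distance $O(m^{-0.05})$ of $\Pi=(\Pi_j)_{j\in\mathcal J}$, a unit-rate Poisson process observed on $\mathcal J$.

**Lemma 13.** Let $P$ be the pattern of sorting by $\tilde X$. Let $P'$ be the pattern of any ranking computed from the votes and independent randomness. With probability $1-O(1/m)$, for all $j\in\mathcal J$,
$$|x_j(P)-H_j|\le m^{0.4}\qquad\text{and}\qquad x_j(P')\le H_j+2m^{0.4}.$$

*Proof.* The likelihood ratio of $\mathrm{Poi}(\beta)$ to $\mathrm{Poi}(\alpha)$ has second moment $e^{(\beta-\alpha)^2/\alpha}=O(1)$. By Cauchy–Schwarz, consecutive values of $G_\alpha(t_j)$ differ by at least $c/m^2$.

Consider the number of irrelevant labels above $t_j$. Its mean is within $1$ of $(k-m)G_\alpha(t_j)$. Its variance is at most $k$, since increasing functions of distinct multinomial coordinates are nonpositively correlated (Joag-Dev and Proschan, 1983). Relevant labels add at most $m$.

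Apply Chebyshev's inequality and a union bound. With probability $1-O(m^5/k)$, each $q_j$ lies between the numbers of labels above $t_{j-1}$ and above $t_{j+1}$. Then $H_{j-1}\le x_j(P)\le H_{j+1}$. Under the Poisson approximation, $H_{j+1}-H_{j-1}$ is $\mathrm{Bin}(m,2/m)$. A Chernoff bound gives the first claim.

For the second claim, fix $j$ and condition on the votes and both rankings. The posterior of $Y$ is proportional to $\prod_{l\in Y}(b/a)^{X_l}$. Pair each label $l$ that is in the top $q_j$ only for $\tilde X$ with a label $r$ that is there only for the other ranking. If $x^*$ is the $q_j$-th largest count, then $X_l\ge x^*\ge X_r$.

Condition further on $Y$ outside the pairs, and on the number of relevant labels in each pair. Then $x_j(P')-x_j(P)$ is a sum of independent signs $\xi$, one for each pair with exactly one relevant label, and
$$\mathbb P(\xi=1)=\frac1{1+(b/a)^{X_l-X_r}} .$$
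Let $\theta=m^{2/3}\ln(b/a)$, which is of order $m^{-1/3}$. If $X_l-X_r\ge m^{2/3}$, then $\mathbb Ee^{\theta\xi}\le1$. Otherwise $\mathbb Ee^{\theta\xi}\le e^{\theta^2/2}$.

Each pair of the second kind contains a relevant label whose count is within $m^{2/3}$ of $x^*$. The atoms of $\mathrm{Poi}(\beta)$ are $O(1/m)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(m^{-9})$ no interval of length $2m^{2/3}$ contains more than $Cm^{2/3}$ relevant counts.

The number of pairs of the second kind is fixed by our conditioning. Whenever it is at most $Cm^{2/3}$, the conditional probability that $\sum\xi>m^{0.4}$ is at most $Ce^{-cm^{1/15}}$. A union bound over $j$ finishes the proof. ∎

Define weights $\omega_j=j^{-3/2}/\sqrt{\ln m}$ and the norm $\|x\|=\sum_{j\in\mathcal J}\omega_j|x_j|$.

**Lemma 14.** For $m^{-0.01}\le\rho\le1$ and every vector $y$,
$$\mathbb P(\|\Pi-y\|\le\rho)\le2\exp(-c\rho^{-2}\ln^2m).$$

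*Proof.* Let $\delta=\rho/\sqrt{\ln m}$. Let $B$ be a power of two in $(c_0/(2\delta^2),c_0/\delta^2]$, with $c_0$ a small constant.

The set $\mathcal J$ contains $\Theta(\ln m)$ ranges $[2^s,2^{s+1})$. Split each into $B$ equal cells, and choose a uniform index from every even-numbered cell, independently of $\Pi$. This gives $\nu=\Theta(B\ln m)$ indices $j_1<\dots<j_\nu$. Put $z_i=2^{-s/2}|\Pi_{j_i}-y_{j_i}|$, where $s$ is the scale of $j_i$.

If $\|\Pi-y\|\le\rho$, the mean of $\sum_iz_i$ over the choice of indices is at most $3B\delta\ln m\le C_2\nu\delta$. Here $C_2$ does not depend on $c_0$. By Markov's inequality,
$$\mathbb P(\|\Pi-y\|\le\rho)\le2\,\mathbb P\Big(\sum_iz_i\le2C_2\nu\delta\Big).$$

Now fix the indices. Given the earlier values, $\Pi_{j_i}$ has an independent Poisson increment of mean at least $2^s/B$. The atoms of this increment are at most $\sqrt{B/2^s}$. Since $\delta2^{s/2}\ge1$,
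$$\mathbb E[e^{-z_i/\delta}\mid\text{earlier values}]\le\sqrt{B/2^s}\,(2+2\delta2^{s/2})\le4\sqrt{c_0}.$$
The probability in the lemma is thus at most $2(4\sqrt{c_0}\,e^{2C_2})^\nu$. For small $c_0$ this is at most $2e^{-\nu}$. ∎

**The measure.** Let $\rho=112\epsilon$ and $M=T^6$. Draw a list of $M$ independent records, with vectors $H^1,\dots,H^M$. Define
$$A(x)=\sum_{j\in\mathcal J}\omega_j(j-x_j),\qquad f(x)=A(x)-\min\Big\{\rho,\min_{i\le M}\|x-H^i\|\Big\}.$$
Raising $x_j$ by $h$ lowers $A$ by $\omega_jh$ and changes the second term by at most $\omega_jh$. Hence $f$ is nonincreasing. It is also 2-Lipschitz for $\|\cdot\|$.

Let $\chi(z)$ be $\frac12+\frac z{14}$ clipped to $[0,1]$. Then
$$L(p):=\chi\big(f(x(p))\big)$$
is a ranking measure. Changing every coordinate of $x$ by $O(m^{0.4})$ changes $f$ by $O(m^{-0.05})$.

**The benchmark.** Let $v=\mathbb E\chi(A(\Pi))$. The variable $A(\Pi)$ has mean $0$ and variance
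$$\sum_i\Big(\sum_{j\in\mathcal J,\,j\ge i}\omega_j\Big)^2\le\sum_{i\le m}\frac9{i\ln m}\le18 .$$
So $|A(\Pi)|\le6$ with probability at least $1/2$. It follows that
$$\mathbb E\chi(A(\Pi)-\rho)\le v-\rho/28=v-4\epsilon .$$
For every list, Lemma 13, Lemma 14 and a union bound now give
$$V_N(L)\le v-4\epsilon+2Me^{-c\rho^{-2}\ln^2m}+O(m^{-0.05}).$$

To pass to $N_0$, apply Lemma 11 at times $N_0-m\sqrt N$ and $N+m\sqrt N$. Together with Chebyshev's inequality and monotonicity in the number of votes, it gives
$$V_{N_0}(L)-V_N(L)=O\big(m^{-2}+\sqrt m\,(1/\kappa+m/\sqrt N)\big)=O(1/m).$$
If the constant in the upper bound on $T$ is small enough, then for every list
$$V_{N_0}(L)\le v-3.5\,\epsilon.\tag{9}$$

**The booster's loss.** In each of the first $T$ rounds, play an independent uniform entry of the list. Its set is $Y_t$, and its votes are the weak predictions. As in earlier lower bounds, the instances tell the booster nothing. After round $T$, the learners output $u^{Y_t}$.

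Averaged over the list, the played records are within total variation distance $T^2/M$ of fresh independent records. So Lemma 13 applies in each round, up to this error, to the booster's ranking with random tie-breaking.

The played vector $H$ belongs to the list, so $f(H)=A(H)$. By monotonicity of $f$, the booster's expected loss in each round is at least
$$v-O(m^{-0.05})-T^2/M\ge v-\epsilon/2 .$$
Given the list, consider the booster's expected average loss minus $V_{N_0}(L)$. This gap is at most $1$, and by (9) its mean over lists is at least $3\epsilon$. It is therefore at least $\epsilon$ with probability at least $2\epsilon$.

**The weak learning condition.** For $i\le N$ and $T'\le T$, let
$$\Gamma_{i,T'}=\mathbb E\Big[\sum_{t\le T'}\mathbf c_t^i\cdot(h_t^i-u^{Y_t})\,\Big|\,\text{list}\Big].$$
With fresh records each summand has mean zero, because $\mathbf c_t^i$ is chosen without looking at $h_t^i$. Hence $\mathbb E\Gamma_{i,T'}\le2T^3/M\le1/2$.

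A given entry is played with probability at most $T/M$. Changing it therefore changes $\Gamma_{i,T'}$ by at most $2T^2/M$. McDiarmid's inequality gives
$$\mathbb P(\Gamma_{i,T'}>1)\le e^{-M/(8T^4)}=e^{-T^2/8}.$$
Since $N\le3k^2\le3T^2$, the probability that any $\Gamma_{i,T'}$ exceeds $1$ is less than $\epsilon$.

Some list therefore has gap at least $\epsilon$ and makes every learner satisfy MeanWLC$(\gamma,1)$. Fixing that list fixes the adversary, the learners and $L$ before the game begins. ∎
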